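# Error Exponents of Large Margin Separable Linear Classification with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded data that are linearly separable with a positive margin, Zhang (2000) showed that the support vector machine with a small fixed regularization parameter $\lambda$ has exponentially small expected error, with an exponent of order $\lambda^2$. We sharpen this theorem in the same setting. Let the inputs lie in the unit ball and let the margin be $1/B$. First, when the regularized population solution is within distance $1/2$ of the optimal hyperplane, the exponent is at least of order $\lambda/B$, which is optimal in the worst case. Second, a single exponential bound, again of optimal worst-case order, holds simultaneously for all $\lambda$ below a distribution-dependent threshold, including the hard margin case. Third, we give formulas for the exponent of each individual distribution under hard margin, fixed penalty, slowly vanishing regularization and fixed regularization. They are exact for the margin error at all but countably many margin levels. At an exceptional level, which may be the level zero, they give upper and lower bounds.

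## 1 Introduction

In binary classification, a label $y\in\{-1,1\}$ is to be predicted from an input $x$. We study predictions given by the sign of $w^Tx$, where $w$ and $x$ belong to a separable Hilbert space. Only the product $z=xy$ matters. We denote its distribution by $D$ and the support of $D$ by $S$, and write

$$\mathrm{err}(w)=P_D(w^Tz\le0),\qquad m(w)=\inf_{z\in S}w^Tz,\qquad \ell_w(z)=\max(0,1-w^Tz).$$

Given independent samples $z^1,\dots,z^n$ from $D$, Vapnik's optimal hyperplane [21] solves

$$\min_w\tfrac12\|w\|^2\quad\text{s.t.}\quad w^Tz^i\ge1\ \text{ for all } i.\tag{1}$$

The soft margin SVM [7] with penalty $C>0$ solves

$$\min_w\ \tfrac12\|w\|^2+C\sum_i\ell_w(z^i).\tag{2}$$

Let $E_n$ be the sample average and $E$ the expectation under $D$. With $\lambda=1/(nC)$, the solution of (2) and its population counterpart are

$$w_n(\lambda)=\arg\min_w\ E_n\ell_w+\tfrac\lambda2\|w\|^2,\qquad w_\lambda=\arg\min_w\ E\ell_w+\tfrac\lambda2\|w\|^2.\tag{3}$$

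We write $w_n(0)$ for the solution of (1). Probability and expectation over the sample are denoted by $P$ and $E_X$.

We make the two assumptions of the main result of Zhang [23]. The data are *bounded*, and we scale them so that $\|z\|\le1$. They are also *separable*: some $w$ has $m(w)\ge1$. Let $w_*$ be the shortest such vector, and put

$$B=\|w_*\|\ge1,\qquad r=\|w_\lambda-w_*\|,\qquad \gamma=m(w_\lambda)\ge1-r.$$

For data bounded by $M$, one replaces $\lambda,B,r$ by $\lambda/M^2,MB,Mr$. Zhang proved that $r\to0$ as $\lambda\to0$, and that once $\gamma>0$,

$$E_X\,\mathrm{err}(w_n(\lambda))\le2\exp\Big(-\frac{n\lambda^2\gamma^2}{32+8\lambda\gamma}\Big).\tag{4}$$

This bound deteriorates quadratically as $\lambda\to0$. It gives no convergence for (1), or for (2) with a fixed $C$. We improve it in three steps.

- **Fixed $\lambda$** (Corollary 3.1). The exponent is at least a constant times $\lambda\gamma^2/\min\{B^2,B(1+r/\gamma)\}$. For $r\le1/2$ this is of order $\lambda/B$, which is optimal in the worst case. It then exceeds the exponent in (4) by a factor of order $1/(\lambda B)\ge B/4$.
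- **All small $\lambda$ at once** (Theorem 3.3). For an explicitly defined $\lambda_0>0$ depending on $D$, all the $w_n(\lambda)$ with $0\le\lambda\le\lambda_0/2$ have zero error, except with probability $\exp(B^2-n\lambda_0/1200)$. Neither term can be improved in order in the worst case.
- **Individual distributions** (Theorem 3.4). We determine the exponent of the expected margin error $E_XP_D(w_n^Tz\le t)$ in four regimes of regularization, for all but countably many $t$. For every $t$ we bound it on both sides.

Section 2 reviews earlier techniques and says which of them we borrow. Section 3 derives the three results. Section 4 gives the matching lower bounds and shows that the different formulations can have very different exponents.

## 2 Known results on generalization analysis

The classical approach bounds the error by the margin alone. Vapnik's leave-one-out argument [21] gives expected error $O(B^2/n)$ for (1). Hanneke and Kontorovich [11] recently obtained $O((B^2+\log(1/\delta))/n)$ with probability $1-\delta$. No bound depending only on the margin can decay faster than $1/n$ [23, Example 4.1].

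A second approach fixes the distribution and asks for the shape of the learning curve. Schuurmans [18] and Bousquet et al. [4] study which concept classes admit exponential curves. Their results do not give the exponent of the SVM.

A third approach proves exponential rates under low-noise conditions. It was developed by Koltchinskii and Beznosova [12] and Audibert and Tsybakov [1], and extended to stochastic gradient methods [15, 16] and multiclass problems [22]. The bounds of Nitanda and Suzuki [15] for smooth losses have an exponent proportional to $\lambda^2$, as in (4). After [23], the closest work is that of Cabannes and Vigogna [5]. They prove a bound $2e^{-cn}$ for the hinge loss under minimal mass, low-noise and source conditions. They allow label noise, which our error bounds do not, but they do not determine the best $c$.

Localized empirical process theory gives fast rates for the hinge risk [2, 20] and for strongly convex objectives [19]. Applied to $\|w_n(\lambda)-w_\lambda\|$, the general bound of [19] again yields the exponent $\lambda^2$. From this literature we borrow the device of dividing each loss difference by its excess risk before applying a concentration inequality. We combine it with the population dual variable used in [23].

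Section 3.4 uses Maurey's sampling argument [17] and the counting argument of sample compression and scenario optimization [6, 14]. Its fixed-$\lambda$ case is a direct combination of Sanov's theorem with the weak continuity of the SVM, for which see [10]. That continuity fails for (1), and the other regimes need a different argument.

## 3 Exponential convergence

### 3.1 The solution under regularization

We start from the first order condition for $w_\lambda$, as in [23]. The concave continuous functional $E\alpha-\|E\alpha z\|^2/(2\lambda)$ attains its maximum on the weakly compact set $\{0\le\alpha\le1\}\subset L^2(D)$. Fix a maximizer $\alpha$ and let $\bar w=E\alpha z/\lambda$. The gradient at $\alpha$ is $1-\bar w^Tz$, so almost surely

$$\alpha(z)=1\ \text{ if }\ \bar w^Tz<1,\qquad \alpha(z)=0\ \text{ if }\ \bar w^Tz>1.\tag{5}$$

Define the *weighted loss* $g_w=\alpha\ell_w$. It satisfies $\ell_w\ge g_w\ge\alpha(1-w^Tz)$, with equality throughout at $w=\bar w$. With $L=E\ell_{\bar w}$, taking expectations gives

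$$Eg_w+\tfrac\lambda2\|w\|^2\ \ge\ L+\tfrac\lambda2\|\bar w\|^2+\tfrac\lambda2\|w-\bar w\|^2.\tag{6}$$

Hence $\bar w=w_\lambda$. The same calculation shows that any $\alpha$ with values in $[0,1]$ that satisfies (5) identifies the solution. Moreover,

$$s:=E\alpha=L+\lambda\|w_\lambda\|^2\le1.$$

So far we have not used separability. It gives $s\le E\alpha\,w_*^Tz=\lambda w_*^Tw_\lambda$, and therefore

$$\|w_\lambda\|\le B,\qquad s\le\lambda B^2,\qquad L\le\lambda w_\lambda^T(w_*-w_\lambda)\le\lambda Br.\tag{7}$$

We will also need the *regularization gap*

$$G(\lambda)=\tfrac12B^2-\tfrac12\|w_\lambda\|^2-L/\lambda.$$

With $\psi(w)=(B^2-\|w\|^2)/2$, inequality (6) becomes

$$Eg_w\ge\lambda\big[\psi(w)+\tfrac12\|w-w_\lambda\|^2-G(\lambda)\big].\tag{8}$$

Taking $w=w_*$ gives $r^2/2\le G(\lambda)$, and the definition gives $G(\lambda)\le Br$. Since $r\to0$ as $\lambda\to0$ [23, Section 3.1], so does $G(\lambda)$.

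### 3.2 Accuracy of the estimated hyperplane at a fixed regularization parameter

The proof of (4) replaces the loss by its linearization at $w_\lambda$. We use $g_w$ instead. Like the linearization, it has Lipschitz constant $\alpha(z)$ in $w$. It is also nonnegative, which yields a smaller variance. We need Bousquet's form of Talagrand's inequality.

**Theorem 3.1** ([3]) *Let $\mathcal F$ be a countable class of functions with $Ef=0$, $|f|\le b$ and $Ef^2\le\sigma^2$, and let $Z=\sup_{\mathcal F}E_nf$. For every $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

$$Z\le E_XZ+\sqrt{2\zeta(\sigma^2+2bE_XZ)/n}+b\zeta/(3n).$$

The right side is at most $2E_XZ+\sigma\sqrt{2\zeta/n}+4b\zeta/(3n)$.

Let $U$ be a subset of the ball of radius $\delta$ about a point $w^\circ$. Let $c:U\to[0,1]$ be continuous, with $c(w)^2E(g_w-g_{w^\circ})^2\le\sigma^2$ on $U$. Put

$$Z=\sup_{w\in U}c(w)(E-E_n)(g_w-g_{w^\circ}).$$

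By continuity, the supremum may be taken over a countable set. It is at most the unweighted supremum over the whole ball, because the latter is nonnegative.

Let $\epsilon_i$ be independent random signs. The contraction principle [13, Section 4.2] says that applying a 1-Lipschitz function to each $t_i$ does not increase the expected supremum of $\sum_i\epsilon_it_i$. Together with symmetrization, it gives

$$E_XZ\le2\delta\,E_{X,\epsilon}\Big\|\frac1n\sum_i\epsilon_i\alpha(z^i)z^i\Big\|\le2\delta\sqrt{s/n}.$$

Theorem 3.1 with $b=2\delta$ now shows that, with probability at least $1-e^{-\zeta}$,

$$Z\le4\delta\sqrt{s/n}+\sigma\sqrt{2\zeta/n}+3\delta\zeta/n.\tag{9}$$

We apply this with $w^\circ=w_\lambda$ and $U=\{w:\|w-w_\lambda\|=\delta\}$. For $w\in U$, set $X_w=g_w-g_{w_\lambda}$ and

$$\Delta(w)=EX_w+\tfrac\lambda2\big(\|w\|^2-\|w_\lambda\|^2+\delta^2\big)=EX_w+\lambda w_\lambda^T(w-w_\lambda)+\lambda\delta^2.$$

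By (6), $\Delta(w)\ge\lambda\delta^2$. We may therefore take $c(w)=\lambda\delta^2/\Delta(w)$.

Suppose that $\|w_n(\lambda)-w_\lambda\|\ge\delta$. Let $w$ be the point of $U$ on the segment from $w_\lambda$ to $w_n(\lambda)$. The empirical objective in (3) is $\lambda$-strongly convex and is nonincreasing along this segment. So its value at $w$ is at least $\lambda\delta^2/2$ below its value at $w_\lambda$. Since $X_w\le\ell_w-\ell_{w_\lambda}$, we get $(E-E_n)X_w\ge\Delta(w)$, and hence $Z\ge\lambda\delta^2$.

We bound the variance in two ways. From $|X_w|\le\alpha\delta$ we get $EX_w^2\le\delta^2s$. From $X_w\ge-g_{w_\lambda}$ we get

$$EX_w^2\le\delta E|X_w|\le\delta(EX_w+2L)\le\delta\big(\Delta(w)+\lambda\|w_\lambda\|\delta+2L\big).$$

As $c(w)^2\Delta(w)\le\lambda\delta^2$, we can take $\sigma^2=\delta^2\tau$, where

$$\tau=\lambda\delta+\min\{s,\ \lambda\|w_\lambda\|+2L/\delta\}.$$

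Define $\zeta$ by $n\lambda^2\delta^2=24(s+\tau\zeta)$. If $\zeta>0$, then the Cauchy–Schwarz inequality and $\tau\ge\lambda\delta$ bound the right side of (9) by

$$\delta\sqrt{18(s+\tau\zeta)/n}+3\delta\zeta/n\le\big(\tfrac{\sqrt3}2+\tfrac18\big)\lambda\delta^2<\lambda\delta^2.$$

This proves the following theorem, which is trivial when $\zeta\le0$.

**Theorem 3.2** *Let $\|z\|\le1$ almost surely, with $D$ not necessarily separable. For all $\lambda,\delta>0$,*

$$P\big(\|w_n(\lambda)-w_\lambda\|\ge\delta\big)\le\exp\Big(-\frac{n\lambda^2\delta^2-24s}{24\tau}\Big).$$

If $\|w_n(\lambda)-w_\lambda\|<\gamma$, then $w_n(\lambda)$ has zero error. Taking $\delta=\gamma$ and using only $s\le1$ recovers (4) up to absolute constants. Using (7) and $\gamma\le B$ instead gives $\tau\le2\lambda K$, with $K$ as below.

**Corollary 3.1** *Let $D$ be separable with $\|z\|\le1$, and let $\lambda>0$ be such that $\gamma>0$. With $K=\min\{B^2,\ B(1+r/\gamma)\}$,*

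$$E_X\,\mathrm{err}(w_n(\lambda))\le P\big(\mathrm{err}(w_n(\lambda))>0\big)\le\exp\Big(-\frac{n\lambda\gamma^2-24B^2}{48K}\Big).$$

*If $r\le1/2$, the probability is at most $\exp\big(B/4-n\lambda/(384B)\big)$.*

The last claim uses $\gamma\ge1/2$ and $K\le2B$. In that case we also have $\|w_\lambda\|\ge B/2$, so $\lambda\le4/B^2$. This gives the comparison with (4) stated in Section 1.

A bound of this order with $K=B^2$ could also be obtained by inserting (7) into Zhang's argument. The second term in $K$, which gives the optimal order $\lambda/B$, comes from the nonnegativity of $g_w$.

### 3.3 Accuracy uniformly over small regularization parameters

Corollary 3.1 still degenerates as $\lambda\to0$. To avoid this, we analyze all small parameters with the dual variable of a single one. Fix $\lambda_0$ with $G(\lambda_0)\le1/32$, and let $\alpha$, $g_w$ and $s$ refer to $\lambda_0$. Then $\|w_{\lambda_0}-w_*\|\le1/4$.

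Comparing the objective values of $w_n(\lambda)$ and $w_*$ shows that, for every $\lambda\in[0,\lambda_0/2]$, the vector $w_n(\lambda)$ lies in

$$\Gamma=\{w:\ E_n\ell_w\le\lambda_0\psi(w)/2\}.$$

This set is convex and contains $w_*$. If it contains a point at distance at least $1$ from $w_*$, it therefore meets

$$U=\{w:\ \|w-w_*\|=1,\ \psi(w)\ge0\}.$$

For $w\in U$ we have $0\le g_w\le1$ and $\|w-w_{\lambda_0}\|\ge3/4$. Thus (8) gives $Eg_w\ge\lambda_0(\psi(w)+1/4)$. If also $w\in\Gamma$, it follows that $E_ng_w\le Eg_w/2$.

Apply (9) with $w^\circ=w_*$, for which $g_{w_*}=0$. Take $\delta=1$, $c(w)=\lambda_0/(4Eg_w)$ and $\sigma^2=\lambda_0/4$. If $\Gamma$ meets $U$, then $Z\ge\lambda_0/8$. On the other hand, when $n\lambda_0=1200(B^2+\zeta)$ with $\zeta>0$, the right side of (9) is at most

$$4B\sqrt{\frac{\lambda_0}n}+\sqrt{\frac{\lambda_0\zeta}{2n}}+\frac{3\zeta}n\le\Big(\sqrt{\frac{16.5}{1200}}+\frac1{400}\Big)\lambda_0<\frac{\lambda_0}8.$$

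Every $w$ with $\|w-w_*\|<1$ has zero error, so we obtain the following.

**Theorem 3.3** *Let $D$ be separable with $\|z\|\le1$. Let $\lambda_0>0$ satisfy $G(\lambda_0)\le1/32$, as all sufficiently small values do. Then*

$$P\big(\mathrm{err}(w_n(\lambda))>0\ \text{ for some }\lambda\in[0,\lambda_0/2]\big)\le\exp\big(B^2-n\lambda_0/1200\big).$$

The theorem covers (1), and it covers (2) with any fixed $C$ once $n\ge2/(C\lambda_0)$. Neither method needs to know $\lambda_0$. It also covers any data-dependent choice of $\lambda$ in the stated range.

### 3.4 The exponent of an individual distribution

For a sequence of computed hyperplanes $w_n$, let $e_n(t)=E_XP_D(w_n^Tz\le t)$. The expected misclassification error is $e_n(0)$. We now determine the exponential rate of $e_n(t)$.

For a finite list $T=(z^1,\dots,z^N)$ of points of $S$, with repetitions allowed, let $\Phi_T$ be the objective (2) and $w_T$ its minimizer. Then $\Phi_T(w_T)\le B^2/2$ and $\Phi_T(w)\ge\Phi_T(w_T)+\frac12\|w-w_T\|^2$. Section 3.1, applied to the empirical distribution of $T$, gives

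$$w_T=\sum_ia_iz^i,\quad 0\le a_i\le C,\quad a_i=C\text{ if }w_T^Tz^i<1,\quad a_i=0\text{ if }w_T^Tz^i>1.\tag{10}$$

These conditions characterize $w_T$, and they imply $\sum_ia_i\le w_*^Tw_T\le B^2$. Thus at most $B^2/C$ points of $T$ have score $w_T^Tz$ below $1$. In particular, (1) coincides with (2) for every $C>B^2$, and we denote this case by $C=\infty$.

Let $W_C$ be the closure of the set of all $w_T$ with penalty $C$, and let $W_0$ be the closure of $\bigcup_{C>0}W_C$. Repeating every point $j$ times multiplies the penalty by $j$, so $W_\infty\subset W_C\subset W_0$. For $C\in[0,\infty]$, define

$$V(w)=P_D(w^Tz<1),\qquad \rho_C(t)=\inf\{V(w):\ w\in W_C,\ m(w)<t\},$$

$$I_C(t)=-\log(1-\rho_C(t)),$$

with $\rho_C(t)=1$ if the set is empty. Thus $\rho_C(t)$ is the least mass that a sample must avoid in order to leave a bad solution undisturbed.

For $t<1$ these quantities are positive. Indeed, if $w\in W_0$ and $m(w)<t$, then $\|w\|\le B$ and $\|w-w_*\|>1-t$. For a sufficiently small $\lambda$, independent of $w$, inequality (8) gives

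$$(1+B)V(w)\ge Eg_w\ge\lambda\big[(1-t-r)^2/2-G(\lambda)\big]>0.$$

Both bounds below use the following observation. Let $0<\varepsilon\le1/2$ and $\tilde w_T=w_T/(1-\varepsilon)$. This vector has zero loss on $A_T=\{z\in S:w_T^Tz\ge1-\varepsilon\}$. Since $\ell_{\tilde w_T}\le\ell_{w_T}/(1-\varepsilon)$,

$$\Phi_T(\tilde w_T)\le(1-\varepsilon)^{-2}\Phi_T(w_T)\le\Phi_T(w_T)+3\varepsilon B^2.\tag{11}$$

**Upper bound.** Fix $\theta\in(0,1]$ and put $\varepsilon=\theta^2/(8B^2)$. We first show that

$$m(w_T)\le t\quad\Longrightarrow\quad P_D(w_T^Tz<1-\varepsilon)\ge\rho_C(t+\theta).\tag{12}$$

This is trivial if $A_T$ is empty. Otherwise, take a sequence that lists each point of a countable dense subset of $A_T$ infinitely often. Let $T_j$ be $T$ followed by the first $j$ terms, and let $\phi_j=\min\Phi_{T_j}$. For $i<j$, strong convexity gives

$$\tfrac12\|w_{T_j}-w_{T_i}\|^2\le\phi_j-\phi_i,$$

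while (11) gives $\phi_j\le\phi_0+3\varepsilon B^2$. Hence $w_{T_j}$ converges to some $w'\in W_C$ with $\|w'-w_T\|^2\le6\varepsilon B^2<\theta^2$. In particular $m(w')<t+\theta$.

The multiplicity of each listed point tends to infinity while $\phi_j$ stays bounded. So $w'$ has zero loss at each listed point, and by continuity on all of $A_T$. Thus $V(w')\le P_D(w_T^Tz<1-\varepsilon)$, which proves (12).

Now let $T$ be the sample, so that $w_T=w_n$. By (10), $w_n/B^2$ is a convex combination of $0,z^1,\dots,z^n$. Following Maurey, draw $k$ terms independently from this combination and let $v$ be $B^2$ times their average. The mean of $\|v-w_n\|^2$ is at most $B^4/k$. For $k=\lceil256B^8/\theta^4\rceil$, one of the $(n+1)^k$ index tuples therefore gives $\|v-w_n\|\le\varepsilon/2$.

For this $v$, the set $\{z:v^Tz<1-\varepsilon/2\}$ contains at most $B^2/C$ sample points. If $m(w_n)\le t$, then by (12) its mass is at least $\rho_C(t+\theta)$. For a fixed index tuple, at least $n-k$ sample points are independent of $v$. A union bound gives, for $n>k$,

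$$e_n(t)\le P(m(w_n)\le t)\le(n+1)^k\,P\Big(\mathrm{Bin}\big(n-k,\rho_C(t+\theta)\big)\le B^2/C\Big).\tag{13}$$

Recall that $P(\mathrm{Bin}(N,\rho)\le aN)\le e^{-N\,\mathrm{kl}(a\|\rho)}$ for $a<\rho$. Here $\mathrm{kl}$ is the binary relative entropy, which tends to $-\log(1-\rho)$ as $a\to0$. We use this with $B^2/C=n\lambda B^2$ and $\rho_C\ge\rho_0$. It shows that $\liminf_n-\frac1n\log e_n(t)$ is at least:

- $I_C(t+\theta)$, if $C$ is fixed;
- $I_0(t+\theta)$, if $\lambda=\lambda_n\to0$;
- $\mathrm{kl}(\lambda B^2\|\rho_0(t+\theta))$, if $\lambda$ is fixed and $\lambda B^2<\rho_0(t+\theta)$.

**Lower bound.** Let the penalties $C_n$ either equal a fixed $C$ or tend to $C=0$. Take $\bar w\in W_C$ with $V(\bar w)<1$, and $\bar z\in S$ with $\bar w^T\bar z<t$. Given $\varepsilon\in(0,1/2]$, choose a list $T$ of $N$ points and a penalty $C'$ with $\|w_T-\bar w\|\le\varepsilon$. For a fixed penalty, take $C'=C$. Put $j_n=\lceil C'/C_n\rceil$, so that $j_nC_n\to C'$.

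When $Nj_n\le n$, consider the following event. For each $i\le N$, the $i$th block of $j_n$ sample points falls within distance $\eta$ of the $i$th point of $T$. All remaining sample points satisfy $\bar w^Tz\ge1$, and so belong to $A_T$. Since $T$ lies in the support, this event has probability at least $p^{Nj_n}(1-V(\bar w))^n$, where $p>0$ depends only on $D$, $T$ and $\eta$.

Let $\Psi_n$ be the objective (2) restricted to the $N$ blocks. For small enough $\eta$ and all large $n$, we have $|\Psi_n-\Phi_T|\le\varepsilon$ on the ball of radius $2B$. The remaining points contribute no loss at $\tilde w_T$, so $\Psi_n(w_n)\le\Psi_n(\tilde w_T)$. By (11),

$$\tfrac12\|w_n-w_T\|^2\le\Phi_T(w_n)-\Phi_T(w_T)\le2\varepsilon+3\varepsilon B^2.$$

If $\varepsilon$ was chosen small enough, it follows that $w_n^Tz<t$ on a fixed neighborhood of $\bar z$. This neighborhood has some mass $p'>0$, and hence

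$$e_n(t)\ge p'\,p^{Nj_n}(1-V(\bar w))^n.\tag{14}$$

For fixed $C$ we have $j_n=1$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, we have $C_n\to0$ and $j_n=o(n)$. In both cases, optimizing over $\bar w$ gives $\limsup_n-\frac1n\log e_n(t)\le I_C(t)$.

**Fixed $\lambda$.** For a distribution $Q$ on $S$, let $w_Q$ be the population solution in (3) under $Q$. Define

$$J_\lambda(t)=\inf\{\mathrm{KL}(Q\|D):\ m(w_Q)<t\},$$

with value $\infty$ if the set is empty. Strong convexity gives

$$\lambda\|w_Q-w_{Q'}\|^2\le2\sup_{\|w\|\le B}|E_Q\ell_w-E_{Q'}\ell_w|.$$

These losses are uniformly bounded and uniformly Lipschitz in $z$. The bounded Lipschitz distance metrizes weak convergence [9, Theorem 11.3.3], so $Q\mapsto w_Q$ is weakly continuous.

Sanov's theorem [8, Section 6.2] states that the empirical distribution falls in a weakly closed set $F$ with probability at most $\exp(-n\inf_F\mathrm{KL}(\cdot\|D)+o(n))$. For weakly open sets it gives the reverse inequality.

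The closed set $\{Q:m(w_Q)\le t\}$ shows that the exponent of $e_n(t)$ is at least $J_\lambda(t+\theta)$ for every $\theta>0$. Conversely, suppose that $w_Q^T\bar z<t$ with $\bar z\in S$. This inequality persists on a product of neighborhoods of $Q$ and $\bar z$, so the exponent is at most $J_\lambda(t)$.

We can also let $\lambda\to0$. The third consequence of (13) gives $\liminf_{\lambda\to0}J_\lambda(t)\ge I_0(t+\theta)$. For the reverse direction, take $\bar w\in W_0$ with $V(\bar w)<1$ and $m(\bar w)<t'<t$. Apply (14) at level $t'$ with $j_n=\lceil C'n\lambda\rceil$. The choices of $T$, $C'$ and $\eta$ do not depend on $\lambda$, so $J_\lambda(t)\le-\log(1-V(\bar w))+O(\lambda)$.

We collect these results, writing $I(t+)$ for the right limit of $I$ at $t$.

**Theorem 3.4** *Let $D$ be separable with $\|z\|\le1$. For every real $t$,*

$$I(t+)\le\liminf_n-\tfrac1n\log e_n(t)\le\limsup_n-\tfrac1n\log e_n(t)\le I(t),$$

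*where $I$ is the following nonincreasing function.*

| Method | $I$ |
|---|---|
| Hard margin (1) | $I_\infty$ |
| Soft margin (2) with fixed $C$ | $I_C$ |
| $w_n(\lambda_n)$ with $\lambda_n\to0$ and $n\lambda_n\to\infty$ | $I_0$ |
| $w_n(\lambda)$ with fixed $\lambda>0$ | $J_\lambda$ |

*In particular, the limit exists and equals $I(t)$ for all but countably many $t$. For $t<1$ we have $I_\infty(t)\ge I_C(t)\ge I_0(t)>0$. At every continuity point $t$ of $I_0$, we have $J_\lambda(t)\to I_0(t)$ as $\lambda\to0$.*

Thus the true exponent of the misclassification error stays bounded away from zero as $\lambda\to0$, whereas the exponent in (4) vanishes.

## 4 Examples

The examples are written without normalization, and their radius $M$ lies between $1$ and $6$. Rescaling changes $\lambda$, $B$ and $r$ by bounded factors. It does not affect $\gamma$, the errors, or the property $G(\lambda)=0$.

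**Example 4.1** (The exponent in Corollary 3.1.) Let $b\ge3$ and $\lambda\le1/(2b^2)$. Put $z(h,\sigma)=(h,\ 1/b-h,\ \sigma)$. The vector $w=(u,b,v)$ gives this point the score $1-h(b-u)+\sigma v$.

Let $Q$ put mass $\lambda a_j$ on points $z(h_j,\sigma_j)$ with $1/b\le h_j\le1$, and the rest on $z(0,0)$. Set $u=\sum a_jh_j$ and $v=\sum a_j\sigma_j$. If $u\le b$ and all scores are at most $1$, then $w_Q=(u,b,v)$.

To verify this through (5), take $\alpha=1$ on the points $z(h_j,\sigma_j)$. On $z(0,0)$, choose $\alpha$ so that $\alpha$ times the mass equals $\lambda(b^2+bu-\sum a_j)$. This number lies between $0$ and the available mass $1-\lambda\sum a_j$.

In both cases below, $(b,b,0)$ gives every point score $1$ and is a nonnegative combination of the support points. It therefore equals $w_*$.

*(a)* Let $D$ have the single weight $a=b$ on $z(1,0)$. Then $r=0$ and $\gamma=1$. Reducing the weight to $b-2$ gives a distribution $Q$ with $m(w_Q)=-1$. Since $\mathrm{KL}\le\chi^2$,

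$$J_\lambda(0)\le\frac{4\lambda^2}{\lambda b(1-\lambda b)}\le\frac{5\lambda}b.$$

*(b)* Let $0<\gamma\le1/3$ and $1\le q\le b/2$. Put $h=\max(\gamma/q,1/b)$ and $h'=(1-\gamma)/q$. Let $D$ have weight $a=(b-q)/(4h)$ on each of $z(h,\pm1/2)$, and weight $(b-q)/(4h')$ on each of $z(h',\pm1)$. Then $w_\lambda=(b-q,b,0)$, so $m(w_\lambda)=\gamma$ and $r=q$.

Since $a\ge9/8$, we can move weight $2\gamma$ from $z(h,-1/2)$ to $z(h,1/2)$. This makes $v=2\gamma$. All scores stay at most $1$, and $z(h',-1)$ gets score $-\gamma$. Hence

$$J_\lambda(0)\le\frac{8\lambda\gamma^2}a\le\frac{64\lambda\gamma^2}{\min(b^2,\ bq/\gamma)}.$$

By Theorem 3.4, the exponent of Corollary 3.1 is optimal up to an absolute constant throughout these parameter ranges. $\square$

**Example 4.2** (The two terms in Theorem 3.3.) Let $b\ge1$.

*(a)* Suppose $\lambda_0(1+b^2)\le1$. Let $z=(1,0)$ with probability $\lambda_0$, and $z=(0,1/b)$ otherwise. This is a variant of Example 4.1 in [23]. Here $w_{\lambda_0}=w_*=(1,b)$, so $G(\lambda_0)=0$. If the first point is absent from the sample, every $w_n(\lambda)$ gives it score zero. The expected error is therefore at least $\lambda_0(1-\lambda_0)^n$, and the exponent is $O(\lambda_0)$.

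*(b)* Let $\beta=b^2+4$ and $\lambda_0\beta\le1/8$. Extend the plane by orthonormal vectors $f_1,\dots,f_N$. Spread mass $\lambda_0\beta$ evenly over the $2N$ points $(b,2)/\beta\pm f_j$, which we call the cluster. Give a small mass to $\bar z=(-1/b,1)$ and the rest to $z'=(1/b,0)$. Taking $\alpha$ to be the indicator of the cluster shows that $w_{\lambda_0}=w_*=(b,2)$. Thus $G(\lambda_0)=0$ and $\|w_*\|^2=\beta$.

Let $n\le\beta/(128\lambda_0)$, and let $k$ be the number of cluster points in the sample. By Markov's inequality, with probability at least $3/4$,

$$k\le4n\lambda_0\beta\le\min(n/2,\ \beta^2/32).$$

Take $N$ large and the mass of $\bar z$ small. Then with probability at least $1/2$, this inequality holds, the cluster points have distinct indices $j$, and $\bar z$ is absent.

On this event, the vector $(b,0)+(4/\beta)\sum\pm f_j$, summed over the observed cluster points, has zero training loss. Its squared norm is at most $b^2+1/2$.

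For $0<\lambda\le\lambda_0$, the copies of $z'$ carry total penalty at least $1/(2\lambda_0)\ge b^2$. The objective (2) is then at least

$$\tfrac12\|w\|^2+b^2(1-w^Tz')=\tfrac12b^2+\tfrac12\|w-(b,0)\|^2.$$

The same lower bound holds for the objective of (1) on its feasible set. Hence $\|w_n(\lambda)-(b,0)\|^2\le1/2$ for all $\lambda\in[0,\lambda_0]$. Since $\|\bar z\|\le\sqrt2$, we get $w_n(\lambda)^T\bar z\le0$.

So a sample of size of order $B^2/\lambda_0$ can be necessary before the probability of a nonzero error drops below $1/2$. $\square$

**Example 4.3** (Hard and soft margins.) Give mass $\varepsilon$ to each of $z_3=(1/4,1/4,0)$ and $z_4=(4,-2,-3)$. Divide the rest equally between $z_1=(1,0,0)$ and $z_2=(0,0,1)$.

Once $z_1$ and $z_2$ have been observed, the solution of (1) is $(2,2,1)$ if $z_3$ has been observed and $(1,0,1)$ otherwise. Both vectors have zero error. The hard margin method thus has $e_n(0)\le2(1/2+\varepsilon)^n$.

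With $C=4$, however, the list $(z_1,z_2,z_3)$ has solution $\bar w=z_2+4z_3=(1,1,1)$. This vector gives $z_4$ score $-1$ and has $V(\bar w)=2\varepsilon$. Hence $I_0(0)\le I_4(0)\le-\log(1-2\varepsilon)$. The hard margin exponent can therefore exceed the soft margin exponent by an arbitrarily large factor.

Now add $z_5=(1/2,1/2,0)$ with mass $\varepsilon$, taken equally from $z_1$ and $z_2$. Then $\bar w$ solves (1) on $(z_1,z_2,z_5)$, so $I_\infty(0)\le-\log(1-2\varepsilon)$. For the fixed value $\lambda=1/4$, the vector $w_\lambda$ tends to $(1,0,1)$ as $\varepsilon\to0$, and $\gamma$ tends to $1/4$. By Corollary 3.1, the exponent at this $\lambda$ stays bounded away from zero. Fixed regularization can thus also beat the hard margin by an arbitrarily large factor. $\square$

## 5 Conclusion

For bounded separable data with $r\le1/2$, the worst-case error exponent of the SVM is of order $\lambda/B$, in place of the order $\lambda^2$ in (4). For any one such distribution, the exponent does not vanish with $\lambda$, and the hard margin method converges exponentially as well. When the regularization vanishes, the exponent is governed by the least probability of a margin violation among the bad solutions that the method can produce. This gives a precise form to the robustness discussed in [23].

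Two limitations remain. The constants in the finite-sample bounds have not been optimized. Also, if the function $I$ of Theorem 3.4 jumps at zero, we locate the misclassification exponent only between $I(0+)$ and $I(0)$.
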